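# Last-Iterate Convergence of the Inexact Linearized Augmented Lagrangian Method for Almost All Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nien and Fessler proved that the linearized augmented Lagrangian (AL) method, with inner problems solved to tolerances $\varepsilon_k$ satisfying $\sum_k\sqrt{\varepsilon_k}<\infty$, has an $O(1/k)$ primal-dual gap at the average of its iterates. For the last iterate, the known general rate is only $o(1/\sqrt k)$, even with exact updates. We show that such slow convergence is confined to a null set of data. For arbitrary closed proper convex data-fitting and regularization terms and almost every data vector, the last iterate of the unmodified method converges at rate $o(1/k)$ in gap, objective value and constraint violation when $\varepsilon_k=O(k^{-3})$. We also give a rate for larger tolerances, and a nonasymptotic bound under Gaussian noise in which the exponent of the tolerance is optimal. For regularized least squares, the last-iterate gap is $o(1/k)$ for every data vector and penalty parameter, under the original summability condition with nonincreasing tolerances. In general, neither the null set nor the exponent of $k$ can be improved away.

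## I. Introduction

Image reconstruction from noisy measurements commonly leads to a convex data-fitting term, composed with a large system matrix, plus a convex regularizer. The linearized AL method suits such problems because it never inverts the system matrix. It is equivalent to the Chambolle–Pock algorithm [2]. Its image update is a denoising problem that is usually solved approximately. Nien and Fessler [1, Theorem 2] showed that the $O(1/k)$ gap bound survives these errors. Rasch and Chambolle [3] treated further error models, and Banert *et al.* [4] obtained the rate for larger steps with exact updates. These bounds concern averaged iterates, although it was already observed in [1] that the last iterate behaves better in practice.

General last-iterate guarantees are much weaker. He and Yuan [5] bounded the residual of the alternating direction method of multipliers (ADMM) by $O(1/\sqrt k)$. Davis and Yin [6] and Davis [7] obtained $o(1/\sqrt k)$, and Liang *et al.* [8] allowed errors. The exponent $1/2$ is optimal in the worst case [6], [9], so $O(1/k)$ rates are usually obtained by modifying the algorithm [10].

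Faster rates for unmodified methods require structure. For Douglas–Rachford splitting with one smooth term, Davis and Yin [11] proved an $o(1/k)$ objective rate when the step size times the smoothness constant is below about $1.247$. Liu and Hu [12] recently raised this threshold to $15/7$. Error bounds for the full fixed-point map also give rates [13]–[15]. By results of Rockafellar [16] and Mignot [17], convergence is linear after almost every *joint* perturbation of the data and of the objective by a linear term. Measurement noise perturbs only the data, however, and this does not give linear convergence.

This paper shows that quadratic growth of just one of the primal and dual problems gives a last-iterate $O(1/k)$ rate. Dual growth holds for almost all data, with no smoothness or strong convexity assumption. This yields a last-iterate counterpart of [1, Theorem 2], with $o$ in place of $O$ and a stronger error measure. It also yields a smoothed complexity bound in the sense of Spielman and Teng [18]. For smooth data-fitting terms, we retain the summability condition of [1] and remove the step-size restriction from the $o(1/k)$ rates of [11], [12]. To our knowledge, these results are new even for exact updates.

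Section II recalls the method and defines the error measure. Section III states the results, Section IV discusses their sharpness, and Section V concludes. The proofs are in the supplementary material.

## II. Background

### A. Linearized AL method

Let $A\in\mathbb R^{m\times n}$, and let $g$ and $h$ be closed proper convex functions. The problem and its Lagrangian are
$$
\min_x\ \Psi(x):=g(Ax)+h(x),\qquad \mathcal L(x,z):=h(x)+\langle z,Ax\rangle-g^*(z).
$$
A saddle point $(\hat x,\hat z)$ satisfies $-A'\hat z\in\partial h(\hat x)$ and $A\hat x\in\partial g^*(\hat z)$. Its Lagrangian value is $\Psi^*:=\min\Psi$. We write $|\cdot|$ for the Euclidean norm.

Fix $\rho>0$ and $L>0$ with $L\ge\|A\|^2$, and put
$$
\phi_k(x):=h(x)+\rho\langle A'(Ax^k-u^k-d^k),x-x^k\rangle+\tfrac{\rho L}{2}|x-x^k|^2 .
$$
A *run* of the inexact method is any sequence satisfying
$$
\begin{cases}
\phi_k(x^{k+1})\le\min\phi_k+\varepsilon_k,\\
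u^{k+1}=\arg\min_u\{g(u)+\tfrac\rho2|Ax^{k+1}-u-d^k|^2\},\\
d^{k+1}=d^k-Ax^{k+1}+u^{k+1}.
\end{cases}\tag{1}
$$
We set $z^k:=-\rho d^k$ and $\tilde x^{k+1}:=\arg\min\phi_k$.

A positive definite matrix $\mathbf L\succeq A'A$ can replace $LI$ through the change of variable $x\mapsto\mathbf L^{1/2}x$. This covers diagonal majorizers, and standard ADMM when $A$ has full column rank.

### B. Convergence measures with inexact updates

The gap of the last iterate against a point $(x,z)$ is
$$
\Gamma_k(x,z):=\mathcal L(x^k,z)-\mathcal L(x,z^k).
$$
Theorem 2 of [1] assumes $L>\|A\|^2$, the existence of a saddle point, and
$$
\textstyle\sum_k\sqrt{\varepsilon_k}<\infty. \tag{2}
$$
It states that the iterates converge, and that $\Gamma_k(\hat x,\hat z)=O(1/k)$ *after $x^k$ and $z^k$ are replaced by their running means*.

Let $\|(x,z)\|_\rho:=\sqrt{\rho L}\,|x|+|z|/\sqrt\rho$. We define the *residual* $r_k$ as the least $r\ge\sqrt\rho\,|Ax^k-u^k|$ such that
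$$
\Gamma_k(x,z)\le r\,\|(x^k-x,z^k-z)\|_\rho+\varepsilon_{k-1}\quad\text{for all }(x,z). \tag{3}
$$
Along a bounded run, $r_k+\varepsilon_{k-1}$ controls the constraint violation and the gap over any bounded set. It also controls the objective error $|g(u^k)+h(x^k)-\Psi^*|$, because
$$
g(u^k)+h(x^k)=\mathcal L(x^k,z^k)-\langle z^k,Ax^k-u^k\rangle,
$$
$$
-\Gamma_k(x^k,\hat z)\le\mathcal L(x^k,z^k)-\Psi^*\le\Gamma_k(\hat x,z^k).
$$
Throughout, $\bar\varepsilon_k:=\max_{k/4\le j\le k}\varepsilon_j$, and $C$ denotes a universal constant that may change between occurrences.

## III. Last-iterate convergence properties

### A. One-sided quadratic growth

We begin with the deterministic estimate behind the results for generic data.

**Theorem 1.** *Let $(\hat x,\hat z)$ be a saddle point, $k\ge2$, and $D,\mu>0$. Suppose that $\|(x^j-\hat x,z^{j-1}-\hat z)\|_\rho\le D$ for $k/4\le j\le k$. Suppose also that one of the following holds for all these $j$:*
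$$
\sup_{\|(x-\hat x,0)\|_\rho\le D}\{\Psi^*-\mathcal L(x,z^j)\}\ge\mu\|(0,z^j-\hat z)\|_\rho^2, \tag{4}
$$
$$
\sup_{\|(0,z-\hat z)\|_\rho\le D}\{\mathcal L(\tilde x^{j+1},z)-\Psi^*\}\ge\mu\|(\tilde x^{j+1}-\hat x,0)\|_\rho^2. \tag{5}
$$
*Then, with $\Lambda:=D(1+2/\mu)$,*
$$
r_k\le C\Big(\frac{\Lambda}{k}+(\Lambda\bar\varepsilon_k)^{1/3}\Big).
$$

Condition (4) is quadratic growth of a localized dual objective. It allows the primal objective to be arbitrarily flat and to have many minimizers.

### B. Almost all data

We now display the data by writing $g=g_0(\cdot-y)$, where $g_0$ is closed, proper and convex. The following is the main result.

**Theorem 2.** *For every $g_0$, $h$ and $A$ there is a Lebesgue null set $\mathcal N\subset\mathbb R^m$ with the following property. Suppose that $y\notin\mathcal N$, that a saddle point exists, and that (2) holds. Then every run of (1), for any admissible $\rho$, $L$ and initialization, converges to a saddle point, and*
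$$
r_k+\varepsilon_{k-1}=o\big(k^{-1}+\bar\varepsilon_k^{1/3}\big).
$$
*One can take $\mathcal N=\emptyset$ if $g_0$ has a Lipschitz gradient or $h$ is strongly convex.*

Thus gap, objective error and constraint violation are $o(1/k)$ at the last iterate when $\varepsilon_k=O(k^{-3})$. For any nonincreasing tolerances satisfying (2), we have $\varepsilon_k=o(k^{-2})$, and the rate is $o(k^{-2/3})$. This is still faster than the general rate known for exact updates.

Note that $y$ shifts every row of $A$, including any rows introduced to split a regularizer.

### C. Gaussian noise

For Lipschitz losses and bounded constraint sets, the constants can be made explicit. Summable tolerances are not needed.

**Theorem 3.** *Let $g_0$ be $G$-Lipschitz on $\mathbb R^m$, let $\operatorname{dom}h$ have diameter at most $D$, and let $y\sim N(y_0,\varsigma^2I)$, where $G,D,\varsigma>0$. Fix the tolerances, $k\ge2$ and $\eta\in(0,1)$. Put*
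$$
R:=\sqrt{\rho L}\,D+\frac{2G}{\sqrt\rho},\qquad \Theta:=1+\frac{G\sqrt m}{\rho\varsigma\eta}.
$$
*Outside a set of $y$ of probability at most $\eta$, every run with $|z^0|\le G$ satisfies*
$$
\Psi(x^k)-\Psi^*\le\sup_{x,z}\Gamma_k(x,z)\le C\Big(\frac{R^2\Theta}{k}+(R^4\Theta\bar\varepsilon_k)^{1/3}\Big)+\bar\varepsilon_k .
$$

This bounds the full duality gap. It contains no growth constant and no condition number of $A$.

### D. Smooth data-fitting terms

The application in [1] has a quadratic loss. For smooth losses, the cube root can be avoided in the objective bound.

**Theorem 4.** *Let $\nabla g$ be $\beta$-Lipschitz with $\beta>0$, let $(\hat x,\hat z)$ be a saddle point, and assume (2). Put*
$$
\lambda:=1+\beta/\rho,\qquad R:=\|(x^1-\hat x,z^0-\hat z)\|_\rho+\sum_{j\ge1}\sqrt{2\varepsilon_j}.
$$
*Then, for $k\ge8\lambda^2$,*
$$
\Psi(x^k)-\Psi^*\le C\Big(\frac{R^2}{k}+\lambda\sum_{k/4\le j\le k}\varepsilon_j\Big).
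$$
*If the tolerances are nonincreasing, then $\Psi(x^k)-\Psi^*=o(1/k)$. If $g=\frac\beta2|\cdot-y|^2$, both conclusions also hold for $\Gamma_k(\hat x,\hat z)$.*

For least squares with nonincreasing tolerances, the averaging in [1, Theorem 2] can therefore be dropped. The factor $(1-\|A\|^2/L)^{-1/2}$ in its error term is also absent.

With $A=I$ and $L=1$, iteration (1) is Douglas–Rachford splitting with step size $1/\rho$. Theorem 4 then extends the $o(1/k)$ rate of [12] from $\beta/\rho\le15/7$ to all step sizes, although it does not give the sharp constant found there.

## IV. Sharpness

**Theorem 5.** *The following examples exist with $n=2$, $m=1$ and $\rho=L=1$.*

*(a) For each $\gamma>0$, there is a regularized least-squares problem such that, for every $y$, an exact run satisfies $k^{1+\gamma}\Gamma_k(\hat x,\hat z)\to\infty$.*

*(b) For each positive sequence $(\nu_k)$ with $\sum\nu_k^2<\infty$, there is a problem with a saddle point and an exact run such that $\limsup_k|Ax^k-u^k|/\nu_k=\infty$.*

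*(c) For each sufficiently small constant tolerance $\varepsilon$, there is a problem as in Theorem 3, with $G=2$, $D=3$ and $\varsigma=1$, such that with probability at least $1/25$ some run satisfies*
$$
\limsup_k\ \min\Big\{r_k,\ \sup_{x,z}\Gamma_k(x,z)\Big\}\ge\tfrac12\varepsilon^{1/3}.
$$
*These runs also satisfy the hypotheses of Theorem 1 with $D=1$ and $\mu=1/2$.*

Part (a) shows that the exponent of $k$ in Theorems 2 and 4 is optimal. Part (b) shows that $\mathcal N$ is needed: for exceptional data, $r_k$ need not be $O(k^{-1/2-\gamma})$ for any $\gamma>0$. Part (c) shows that the cube root in Theorems 1 and 3 is optimal.

## V. Conclusion

For almost all data, the inexact linearized AL method does not need averaging to converge at rate $1/k$. For least squares this holds for all data, with nonincreasing tolerances satisfying the condition of [1]. We have not determined whether $\varepsilon_k=O(k^{-3})$ can be weakened in the asymptotic $o(1/k)$ statement of Theorem 2, since the problem in Theorem 5(c) depends on the tolerance. Ordered subsets are also not covered.

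---

# Supplementary Material

## S-I. Analysis of the last iterate

Replace $(x,u,d,y,A)$ by $(\sqrt{\rho L}\,x,\sqrt\rho\,u,\sqrt\rho\,d,\sqrt\rho\,y,A/\sqrt L)$, and transform $g$ and $h$ so that their values are preserved. This leaves $\varepsilon_k$, $\Gamma_k$, $r_k$ and $\|\cdot\|_\rho$ unchanged. It replaces $G,\varsigma,\beta$ by $G/\sqrt\rho,\sqrt\rho\,\varsigma,\beta/\rho$. We may thus assume $\rho=L=1$ and $\|A\|\le1$.

Following the proximal-point interpretation of He and Yuan [19], we use the seminorm
$$
\|(x,z)\|_M^2:=|x|^2+2\langle Ax,z\rangle+|z|^2 .
$$
It satisfies
$$
\max\{|x+A'z|,\ |Ax+z|\}\le\|(x,z)\|_M\le|x|+|z|. \tag{S1}
$$
Superscripts $x$ and $z$ denote the components of a pair. For $j\ge1$, define
$$
w_j:=(x^j,z^{j-1}),\quad p_j:=(\tilde x^{j+1},z^j),\quad f_j:=w_j-p_j,\quad e_j:=w_{j+1}-p_j,
$$
$$
v_j:=\|f_j\|_M,\quad a_j:=f_j^x+A'f_j^z,\quad b_j:=Af_j^x+f_j^z,\quad \delta_j:=\sqrt{2\varepsilon_j}.
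$$
Then $|a_j|,|b_j|\le v_j$ and $e_j^z=0$. Strong convexity of $\phi_j$ gives $\|e_j\|_M=|e_j|\le\delta_j$.

Fix a saddle point $\hat w=(\hat x,\hat z)$ and set
$$
\ell_j:=\mathcal L(p_j)-\Psi^*,\qquad \omega_j:=\langle f_j,p_j-\hat w\rangle_M .
$$
For $j\ge2$, set
$$
\Delta_j:=\|f_j-f_{j-1}\|_M,\qquad c_j:=\langle f_j-f_{j-1},p_j-p_{j-1}\rangle_M .
$$

### A. Basic relations

The facts in this subsection are standard, or perturbed forms of standard facts [5], [19].

The last two updates in (1) give $z^j=z^{j-1}+Ax^j-u^j\in\partial g(u^j)$. Hence
$$
b_j=u^j-Ap_j^x\in\partial g^*(z^j)-Ap_j^x .
$$
Also, $\phi_j(x)=\mathcal L(x,z^j)+\frac12|x-p_j^x-a_j|^2+\text{const}$. Consequently $a_j\in\partial h(p_j^x)+A'z^j$, and
$$
\mathcal L(x^{j+1},z^j)\le\mathcal L(p_j)+\langle a_j,e_j^x\rangle+\varepsilon_j. \tag{S2}
$$
The two inclusions imply, for $x\in\operatorname{dom}h$ and $z\in\operatorname{dom}g^*$,
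$$
\mathcal L(p_j)-\mathcal L(x,p_j^z)\le\langle a_j,p_j^x-x\rangle,\qquad
\mathcal L(p_j^x,z)-\mathcal L(p_j)\le\langle b_j,p_j^z-z\rangle. \tag{S3}
$$
Adding these gives
$$
\mathcal L(p_j^x,z)-\mathcal L(x,p_j^z)\le v_j\|p_j-(x,z)\|_M. \tag{S4}
$$
By monotonicity of $\partial h$ and $\partial g$,
$$
\omega_j\ge\langle u^j-A\hat x,z^j-\hat z\rangle\ge0,\qquad
c_j\ge\langle u^j-u^{j-1},z^j-z^{j-1}\rangle\ge0. \tag{S5}
$$

We have $p_j=Tw_j$ and $\hat w=T\hat w$, where
$$
T(x,z):=\big(\operatorname{prox}_h(x+A'z-2A'z^+),\,z^+\big),\qquad z^+:=\operatorname{prox}_{g^*}(z+Ax).
$$
Nonexpansiveness of proximal maps and (S1) yield
$$
|(Tw-Tw')^z|\le\|w-w'\|_M,\qquad |(Tw-Tw')^x|\le3\|w-w'\|_M. \tag{S6}
$$
Taking $(x,z)=\hat w$ in (S3), we obtain
$$
-\langle b_j,z^j-\hat z\rangle\le\ell_j\le\langle a_j,p_j^x-\hat x\rangle,\qquad |\ell_j|\le3v_j\|w_j-\hat w\|_M. \tag{S7}
$$

Expanding a square gives
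$$
\|w_j-\hat w\|_M^2=\|p_j-\hat w\|_M^2+2\omega_j+v_j^2. \tag{S8}
$$
Under (2), let $R_j:=\|w_j-\hat w\|_M+\sum_{i\ge j}\delta_i$. Then (S8) implies $R_{j+1}^2+2\omega_j+v_j^2\le R_j^2$, so
$$
\textstyle\sum_{j\ge1}(2\omega_j+v_j^2)\le R_1^2. \tag{S9}
$$
Thus $p_j$ is bounded by (S6), and $(a_j,b_j)\to0$. Any cluster point of $(p_j)$ is therefore a saddle point. Using it as $\hat w$ gives $R_j\to0$, and (S6) shows that the run converges to it.

Since $p_j-p_{j-1}=e_{j-1}-f_j$, we have
$$
v_j^2-v_{j-1}^2+\Delta_j^2+2c_j=2\langle f_j-f_{j-1},e_{j-1}\rangle_M .
$$
Young's inequality gives
$$
v_j^2+\tfrac12\Delta_j^2+2c_j\le v_{j-1}^2+2\delta_{j-1}^2. \tag{S10}
$$

Finally, let $k\ge2$. By (S6),
$$
|Ax^k-u^k|=|z^k-z^{k-1}|\le v_{k-1}+|e_{k-1}|. \tag{S11}
$$
Use (S2) and (S3) at $j=k-1$, together with $u^k\in\partial g^*(z^k)$, to get
$$
\Gamma_k(x,z)\le\langle a_{k-1}+A'(z^k-z^{k-1}),x^k-x\rangle+\langle Ax^k-u^k,z-z^k\rangle+\varepsilon_{k-1}.
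$$
Therefore
$$
r_k\le2v_{k-1}+|e_{k-1}|. \tag{S12}
$$

### B. Three lemmas

Split $v_j^2=\alpha_j^x+\alpha_j^z$, where $\alpha_j^x:=\langle a_j,f_j^x\rangle$ and $\alpha_j^z:=\langle b_j,f_j^z\rangle$. The difference of these two parts nearly telescopes, so it suffices to control one of them.

**Lemma 1.** *For $j\ge2$,*
$$
|\alpha_j^x-\alpha_j^z+\ell_j-\ell_{j-1}|\le\tfrac14v_j^2+23(\Delta_j^2+\delta_{j-1}^2). \tag{S13}
$$
*In particular,*
$$
\tfrac12v_j^2\le\ell_{j-1}-\ell_j+4|z^j-z^{j-1}|^2+23(\Delta_j^2+\delta_{j-1}^2). \tag{S14}
$$

*Proof.* Let $P:=p_j-p_{j-1}=e_{j-1}-f_j$. Apply (S3) through the intermediate points $(p_j^x,p_{j-1}^z)$ and $(p_{j-1}^x,p_j^z)$. This gives
$$
\langle a_{j-1},P^x\rangle-\langle b_j,P^z\rangle\le\ell_j-\ell_{j-1}\le\langle a_j,P^x\rangle-\langle b_{j-1},P^z\rangle .
$$
We have
$$
\langle a_j,P^x\rangle-\langle b_j,P^z\rangle=\alpha_j^z-\alpha_j^x+\langle a_j,e_{j-1}^x\rangle .
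$$
By (S1), $|a_j-a_{j-1}|$ and $|b_j-b_{j-1}|$ are at most $\Delta_j$. By (S6), both components of $P$ have norm at most $3(v_j+\Delta_j+\delta_{j-1})$. The left side of (S13) is thus at most
$$
v_j\delta_{j-1}+3\Delta_j(v_j+\Delta_j+\delta_{j-1}),
$$
and Young's inequality proves (S13).

For (S14), write $v_j^2=(\alpha_j^x-\alpha_j^z)+2\alpha_j^z$ and use $2\alpha_j^z\le\frac14v_j^2+4|f_j^z|^2$. ∎

The next proof adds a position–velocity term to an energy, a device familiar from virial and hypocoercivity arguments [20].

**Lemma 2.** *There is a universal $C_0\ge1$ with the following property. Fix $\bullet\in\{x,z\}$ and integers $i,N\ge1$. Suppose that, for $i\le j\le i+N$,*
$$
\|w_j-\hat w\|_M\le D,\qquad |p_j^\bullet-\hat w^\bullet|\le B,\qquad \delta_j\le\delta .
$$
*Then*
$$
v_{i+N}\le\tfrac14v_i+C_0X,\qquad X:=\frac DN+\frac B{\sqrt N}+\sqrt N\,\delta .
$$

*Proof.* If $\bullet=z$, put $q_j:=\langle b_j,p_j^z-\hat z\rangle$ and $H_j:=2q_j+\ell_j$. If $\bullet=x$, put $q_j:=\langle a_j,p_j^x-\hat x\rangle$ and $H_j:=2q_j-\ell_j$. In both cases, $|H_j|\le9Dv_j$ by (S6) and (S7).

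For $i<j\le i+N$, substituting $f_j=p_{j-1}-p_j+e_{j-1}$ gives
$$
\alpha_j^\bullet\le q_{j-1}-q_j+B\Delta_j+v_j\delta .
$$
Combining this with (S13), we obtain
$$
\tfrac12v_j^2\le H_{j-1}-H_j+27(\Delta_j^2+\delta^2)+2B\Delta_j. \tag{S15}
$$

Let $U:=(v_i^2+2N\delta^2)^{1/2}$. Within the window, (S10) gives
$$
v_j\le U,\qquad \sum_{j=i+1}^{i+N}\Delta_j^2\le2U^2,\qquad v_{i+N}^2\le v_j^2+2N\delta^2 .
$$
Sum (S15), apply Cauchy–Schwarz to $\sum\Delta_j$, and divide by $N$:
$$
v_{i+N}^2\le C\Big(\frac{U(D+U)}{N}+\frac{UB}{\sqrt N}+N\delta^2\Big).
$$
We have $U\le v_i+\sqrt2X$. Since $v_i\le D$ by (S8), we also have $U/N\le\sqrt2X$. Hence $v_{i+N}^2\le C(v_i+X)X$, which is at most $(\frac14v_i+C_0X)^2$ for a large enough $C_0$. ∎

**Lemma 3.** *There is a universal $C_1$ with the following property. Let $k\ge2$, $\Lambda>0$, and*
$$
s:=C_1\big(\Lambda/k+(2\Lambda\bar\varepsilon_k)^{1/3}\big).
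$$
*Suppose that, for one fixed $\bullet\in\{x,z\}$ and all $k/4\le j\le k$,*
$$
\|w_j-\hat w\|_M\le\Lambda,\qquad |p_j^\bullet-\hat w^\bullet|^2\le\Lambda s\max\{1,v_j/s\}^{3/2}. \tag{S16}
$$
*Then $r_k\le5s$.*

*Proof.* Set $K:=(16C_0)^2$, $C_1:=24K$ and $\delta:=\sqrt{2\bar\varepsilon_k}$. By (S8),
$$
|e_{k-1}|\le\min\{\delta,2\Lambda\}\le(2\Lambda\delta^2)^{1/3}\le s .
$$
In view of (S12), it suffices to prove $v_{k-1}\le2s$. Since $v_j\le\Lambda$, we may assume $s<\Lambda$. Then $k>C_1$.

For integers $l\ge0$, put $s_l:=2^ls$ and $N_l:=\lceil K2^{-l/2}\Lambda/s\rceil$. Then
$$
N_l\delta^2\le2K\Lambda\delta^2/s\le s^2/K .
$$
Suppose that $i\ge k/4$ and $v_i\le s_l$. By (S10),
$$
v_j\le2s_l\qquad\text{for }i\le j\le\min\{i+N_l,k\}. \tag{S17}
$$
If $i+N_l\le k$, Lemma 2 applies with $D=\Lambda$ and $B^2=2^{3(l+1)/2}\Lambda s$. Here
$$
X\le s_l\big(K^{-1}+2^{3/4}K^{-1/2}+K^{-1/2}\big)\le4s_l/\sqrt K,
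$$
so $v_{i+N_l}\le s_l/2$.

Start at $i=\lceil k/4\rceil$ and apply this halving with $l=l_0,\dots,1$, where $l_0:=\lceil\log_2(\Lambda/s)\rceil$. The number of steps used is
$$
\sum_{l=1}^{l_0}N_l\le5K\Lambda/s\le5Kk/C_1 .
$$
We therefore reach an index $i\le k/4+1+5Kk/C_1\le k/2$ with $v_i\le s$. From there, repeat the argument with $l=0$. By (S17), $v_j\le2s$ for $i\le j\le k$. ∎

### C. Proof of Theorem 1

We have $\|p_j-\hat w\|_M\le\|w_j-\hat w\|_M\le D\le\Lambda$.

Under (4), apply (S4) with $z=\hat z$ and use $\mathcal L(p_j^x,\hat z)\ge\Psi^*$. This gives $\mu|z^j-\hat z|^2\le2Dv_j$. Under (5), taking $x=\hat x$ similarly gives $\mu|p_j^x-\hat x|^2\le2Dv_j$.

In either case $|p_j^\bullet-\hat w^\bullet|^2\le\Lambda v_j$. Thus (S16) holds, and Lemma 3 applies. ∎

### D. Proof of Theorem 2

We use two classical results [21]. Alexandrov's theorem says that a finite convex function on an open convex set has a second-order Taylor expansion at almost every point. Lebesgue's theorem says that almost every point of a measurable set is a density point of that set.

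For a convex set $\mathcal B$, define the convex value function
$$
V_{\mathcal B}(y):=\inf_{x\in\mathcal B}\{g_0(Ax-y)+h(x)\},\qquad V:=V_{\mathbb R^n}.
$$
If $\mathcal L$ is the Lagrangian for the data $y$, the Fenchel–Young inequality gives
$$
\inf_{x\in\mathcal B}\mathcal L(x,z)\le V_{\mathcal B}(y+\xi)+\langle z,\xi\rangle\qquad(z\in\operatorname{dom}g^*,\ \xi\in\mathbb R^m). \tag{S18}
$$
In particular, a saddle point satisfies $-\hat z\in\partial V(y)$. We may assume that some $y$ admits a saddle point, so that $V_{\mathcal B}\ge V>-\infty$ everywhere.

Let $\mathcal B$ range over $\mathbb R^n$ and the open balls with rational center and radius. Let $\mathcal N$ be the union, over these $\mathcal B$, of the following null sets:

- the boundary of $\operatorname{dom}V_{\mathcal B}$;
- the interior points of that domain where $V_{\mathcal B}$ has no second-order expansion;
- the points of $\{V_{\mathcal B}=V<\infty\}$ that are not density points of this set.

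We make this construction in the original variables, so $\mathcal N$ does not depend on $\rho$ or $L$. Rescaling preserves the properties used below.

Fix $y\notin\mathcal N$ admitting a saddle point. By Section S-I.A, any run converges to some saddle point $(\hat x,\hat z)$. Let $H$ be the Hessian in the expansion of $V$ at $y$, and put $K:=1+\|H\|$.

Given $D>0$, choose one of the balls $\mathcal B$ with $\hat x\in\mathcal B\subset\{|x-\hat x|\le D\}$. The function $V_{\mathcal B}-V$ is nonnegative near $y$ and vanishes at $y$. Its expansion therefore consists of a positive semidefinite quadratic term and a remainder $o(|\xi|^2)$. If the quadratic term were nonzero, then $V_{\mathcal B}>V$ would hold on an open cone near $y$, contradicting the density property. Hence, for all sufficiently small $\xi$,
$$
V_{\mathcal B}(y+\xi)\le\Psi^*-\langle\hat z,\xi\rangle+K|\xi|^2 .
$$
Choose $z=z^j$ and $\xi=-(z^j-\hat z)/(2K)$ in (S18). For all large $j$, this gives
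$$
\sup_{x\in\mathcal B}\{\Psi^*-\mathcal L(x,z^j)\}\ge|z^j-\hat z|^2/(4K).
$$
Thus Theorem 1 applies for all large $k$, with $\mu=1/(4K)$ *independent of $D$*. We conclude that
$$
\limsup_k\frac{r_k}{k^{-1}+\bar\varepsilon_k^{1/3}}\le C\max\{\Lambda,\Lambda^{1/3}\},\qquad\Lambda=D(1+8K).
$$
Let $D\to0$. Since $\varepsilon_{k-1}\le\bar\varepsilon_k\to0$, the claimed rate follows.

If $\nabla g$ is $\beta$-Lipschitz, then $g^*$ is $1/\beta$-strongly convex. Taking $x=\hat x$ verifies (4) with $\mu=1/(2\beta)$, for every $y$ and $D$. If $h$ is strongly convex, taking $z=\hat z$ likewise verifies (5). The same limiting argument then needs no exceptional set. ∎

### E. Proof of Theorem 3

For every $y$, the function $\Psi$ attains its minimum and $g$ is finite, so a saddle point exists. The points $w_j$, $p_j$ and $\hat w$ lie in $\operatorname{dom}h\times\{|z|\le G\}$, which has $\|\cdot\|_\rho$-diameter at most $R$.

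Call $z$ *$\epsilon$-optimal* if $\inf_x\mathcal L(x,z)\ge\Psi^*-\epsilon$. By (S4), $z^j$ is $Rv_j$-optimal.

We first show that, for $\epsilon,B>0$, outside an event of probability at most
$$
\frac{4\pi G\sqrt m\,\epsilon}{\varsigma B^2}, \tag{S19}
$$
any two $\epsilon$-optimal points are less than $B$ apart. The argument uses Gaussian smoothing of a value function, as in analyses of perturbed-leader methods [22].

The function $V$ is convex and $G$-Lipschitz. For an independent standard Gaussian vector $\xi$ and $\tau>0$, put
$$
J(y):=\mathbb E_\xi V(y+\tau\xi)-V(y)\ge0 .
$$
Then
$$
\mathbb EJ=\mathbb EV\big(y_0+\sqrt{\varsigma^2+\tau^2}\,\xi\big)-\mathbb EV(y_0+\varsigma\xi)\le\frac{G\sqrt m\,\tau^2}{2\varsigma}.
$$
If $z$ and $z'$ are $\epsilon$-optimal with $|z-z'|\ge B$, then (S18) gives
$$
J(y)\ge\tau\,\mathbb E\max\{-\langle z,\xi\rangle,-\langle z',\xi\rangle\}-\epsilon\ge\frac{\tau B}{\sqrt{2\pi}}-\epsilon .
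$$
For $\tau=2\sqrt{2\pi}\,\epsilon/B$, this forces $J(y)\ge\epsilon$. Markov's inequality proves (S19).

Now take $\Lambda:=86R\Theta$ and let $s$ be as in Lemma 3. For each integer $l\ge0$, apply (S19) with $\epsilon=2^{l+1}Rs$ and $B^2=2^{3l/2}\Lambda s$. The total exceptional probability is at most
$$
\frac{8\pi G\sqrt m\,R}{\varsigma\Lambda}\sum_{l\ge0}2^{-l/2}\le\eta .
$$
Outside this event, choose for each $j$ the integer $l$ with $2^l\le\max\{1,v_j/s\}<2^{l+1}$. Both $z^j$ and $\hat z$ are $2^{l+1}Rs$-optimal, so (S16) holds with $\bullet=z$. Lemma 3 and (3) give $\sup\Gamma_k\le5Rs+\bar\varepsilon_k$, which is the stated upper bound.

Finally, $\sup_z\Gamma_k(\hat x,z)\ge\Psi(x^k)-\Psi^*$. ∎

### F. Proof of Theorem 4

In the normalized variables, $\lambda=1+\beta$. Cocoercivity of $\nabla g$ and (S5) give
$$
|z^j-z^{j-1}|^2\le\beta c_j,\qquad |z^j-\hat z|^2\le\beta\omega_j .
$$
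Set $W_j:=\ell_j+46\lambda v_j^2$. Adding $46\lambda$ times (S10) to (S14) yields
$$
W_j+\tfrac12v_j^2\le W_{j-1}+230\lambda\varepsilon_{j-1}. \tag{S20}
$$

Since $z^j=\nabla g(u^j)$, smoothness gives
$$
\Psi(x)\le\mathcal L(x,z^j)+\tfrac\beta2|Ax-u^j|^2 .
$$
Taking $x=p_j^x$ shows that $\ell_j\ge-\frac\beta2v_j^2$, and hence $W_j\ge\lambda v_j^2$. Taking $x=x^{j+1}$ and using (S2) gives
$$
\Psi(x^{j+1})-\Psi^*\le\ell_j+v_j\delta_j+\varepsilon_j+\tfrac\beta2(v_j+\delta_j)^2\le W_j+2\lambda\varepsilon_j. \tag{S21}
$$
In the other direction, (S7) gives
$$
\ell_j\le\omega_j-\langle b_j,z^j-\hat z\rangle\le\omega_j+v_j\sqrt{\beta\omega_j},
$$
so that
$$
W_j\le2\omega_j+47\lambda v_j^2. \tag{S22}
$$
Since $R_1\le R$, (S9) now implies $\sum_jW_j\le47\lambda R^2$.

Let $S_k:=\sum_{k/4\le j\le k}\varepsilon_j$. Choose an integer $i\in[k/4,k/2]$ with $W_i\le C\lambda R^2/k$. Summing (S20) gives
$$
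\sum_{i<j<k}v_j^2\le C\lambda(R^2/k+S_k).
$$
Inserting this into (S22), we obtain
$$
\sum_{i<j<k}W_j\le R^2+C\lambda^2(R^2/k+S_k).
$$
For these $j$, (S20) also gives $W_{k-1}\le W_j+C\lambda S_k$. Averaging over $j$ and using $k\ge8\lambda^2$ yields
$$
W_{k-1}\le C(R^2/k+\lambda S_k).
$$
Together with (S21), this proves the bound.

For nonincreasing tolerances, (2) gives $kS_k\to0$. Therefore
$$
kW_{k-1}\le C\sum_{j\ge k/2}W_j+C\lambda kS_k\to0 .
$$

Now let $g=\frac\beta2|\cdot-y|^2$. Then
$$
0\le\mathcal L(x^k,\hat z)-\Psi^*=\Psi(x^k)-\Psi^*-\tfrac\beta2|A(x^k-\hat x)|^2,
$$
$$
\Psi^*-\mathcal L(\hat x,z^k)=\tfrac\beta2|u^k-A\hat x|^2 .
$$
It follows that
$$
\Gamma_k(\hat x,\hat z)\le2(\Psi(x^k)-\Psi^*)+\beta|Ax^k-u^k|^2 .
$$
By (S11), the last term is at most $2W_{k-1}+4\lambda\varepsilon_{k-1}$. This proves both claims about the gap. ∎

## S-II. Proof of Theorem 5

### A. The exponent of $k$

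Take $Ax=x_1$, $g=\frac12(\cdot-y)^2$ and $h(x)=|x_2|^p$ with $p>2$. Start from $x_2^0=1$. The second coordinate obeys
$$
x_2^{k-1}=x_2^k+p(x_2^k)^{p-1}.
$$
Thus $x_2^k\downarrow0$ and $(x_2^k)^{2-p}-(x_2^{k-1})^{2-p}\to p(p-2)$. At the saddle point $\hat x=(y,0)$, $\hat z=0$, we have
$$
\Gamma_k(\hat x,\hat z)\ge(x_2^k)^p\sim\big(p(p-2)k\big)^{-p/(p-2)} .
$$
Choose $p$ with $2/(p-2)<\gamma$. ∎

### B. The exceptional set

Take $Ax=x_2/2$, let $g$ be the indicator function of $\{0\}$, and run the exact method from zero. Then $u^k=0$, and $\|\cdot\|_M$ is a norm.

Let $\mathcal H$ be the space of continuous convex functions on $Q=[-1,1]^2$, extended by $+\infty$ outside $Q$. It is complete in the supremum metric on $Q$. Every $h\in\mathcal H$ admits a saddle point, because $0\in\operatorname{int}A(Q)$.

By strong convexity of the inner problems, each iterate depends continuously on $h$. Hence the sets
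$$
\mathcal U_N:=\{h\in\mathcal H:\ |Ax^k|>N\nu_k\text{ for some }k\ge N\}
$$
are open. By Baire's theorem, it suffices to show that each is dense.

Fix $h\in\mathcal H$, a saddle point $(\bar x,\bar z)$, and $\epsilon>0$. The affine function $\psi(x):=h(\bar x)-\bar zAx$ lies below $h$. For $\theta\in[0,1]$ and $|c|<1$, define on $Q$
$$
h_\theta(x):=\max\big\{h(x),\ \psi(x)+\epsilon+\epsilon|x_2-\theta(x_1-c)|\big\}.
$$
Then $0\le h_\theta-h\le4\epsilon$, and $h_0$ does not depend on $c$.

Choose $c$ near $\bar x_1$ so that $h(c,0)<h(\bar x)+\epsilon$, and so that $\hat w:=((c,0),\bar z)$ is not the limit of the run for $h_0$. The second entry of the maximum is active on a neighborhood of $(c,0)$ that is independent of $\theta$. In particular, $\hat w$ is a saddle point for every $h_\theta$.

There is $\varrho>0$, independent of $\theta$, such that
$$
\|w_j-\hat w\|_M\le\varrho\quad\Longrightarrow\quad\omega_j=0. \tag{S23}
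$$
Indeed, for small $\varrho$, (S6) places $p_j^x$ in that neighborhood. The vector $a_j-A'(z^j-\bar z)$ is then a subgradient of $\epsilon|x_2-\theta(x_1-c)|$ at $p_j^x$, with norm at most $2\varrho<\epsilon$. So $p_j^x$ lies on the line $x_2=\theta(x_1-c)$, and the subgradient is normal to this line. Its inner product with $p_j^x-(c,0)$ equals $\omega_j$, which therefore vanishes.

For $\theta>0$, the same reasoning shows that $\hat w$ is the only saddle point in this ball. Since the set of saddle points is convex, $\hat w$ is the unique one.

Shrink $\varrho$ so that the limit of the run for $h_0$ lies outside the ball. By (S8), all iterates of that run lie outside it. Fix a large $k_0\ge N$, and then choose $\theta>0$ so small that the run for $h_\theta$ still satisfies $\|w_{k_0}-\hat w\|_M>\varrho$.

By (S7), (S9) and (S10), both $v_j$ and $|\ell_j|$ are $O(j^{-1/2})$, uniformly in $\theta$. The run converges to $\hat w$. For large $k_0$, its first index $k_1>k_0$ in the ball therefore satisfies $\|w_{k_1}-\hat w\|_M\ge\varrho/2$. Now (S8) and (S23) give
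$$
\textstyle\sum_{j\ge k_1}v_j^2\ge\varrho^2/4 .
$$
Summing (S14) over $j>k_0$ and using (S10), we find
$$
\varrho^2/8\le|\ell_{k_0}|+46v_{k_0}^2+4\sum_{j>k_0}|Ax^j|^2 .
$$
For sufficiently large $k_0$, it follows that
$$
\sum_{j>k_0}|Ax^j|^2\ge\varrho^2/64>N^2\sum_{j>k_0}\nu_j^2 .
$$
Thus $h_\theta\in\mathcal U_N$. ∎

### C. The exponent of the tolerance

Put $\theta:=\varepsilon^{1/6}$, $Ax=x_2$, $g_0=2|\cdot|$ and $y\sim N(0,1)$. Let $\mathcal T:=8\theta\mathbb Z\cap[-\frac12,\frac12]$. Define
$$
h(x):=\max_{t\in\mathcal T}\big\{tx_2-\tfrac12t^2+\theta|x_2-t-\theta x_1|\big\}\quad\text{on }[-1,1]^2,
$$
and $h=+\infty$ elsewhere.

On the segment $I_t:=\{x_2=t+\theta x_1,\ |x_1|\le1\}$, the term indexed by $t$ is active. Indeed, a term whose index is at distance $d\ge8\theta$ from $t$ exceeds it by at most $2\theta d-d^2/2<0$. Hence
$$
(0,t)+\zeta(\theta,-1)\in\partial h(x)\qquad(x\in I_t,\ |\zeta|\le\theta). \tag{S24}
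$$

Consider the event that $y=t+\theta c$ for some $t\in\mathcal T$ and $|c|\le\frac12$. As $\theta\to0$, its probability tends to $\frac18\mathbb P(|y|\le\frac12)>\frac1{25}$. On this event, $\hat x=(c,y)$ and $\hat z=-t$ form a saddle point.

With $\zeta_k:=\theta\sin(k\theta)$, set
$$
z^k:=-t+\zeta_k,\qquad u^k:=y,\qquad x^k:=\hat x+(\zeta_k-\zeta_{k-1})(1/\theta,\,1).
$$
Then $x^k\in I_t$, and the last two updates in (1) hold exactly.

Apply (S24) with $\zeta=\zeta_{k+1}$. It shows that $\partial\phi_k(x^{k+1})$ contains a vector whose second component is zero and whose first component is
$$
\theta(\zeta_{k+1}-\zeta_k)+\Big(\theta-\frac{2(1-\cos\theta)}{\theta}\Big)\zeta_k .
$$
This has absolute value at most $\theta^3+\theta^4/12$. Strong convexity gives
$$
\phi_k(x^{k+1})-\min\phi_k\le\tfrac12(\theta^3+\theta^4/12)^2\le\varepsilon ,
$$
so the sequence is a run.

Both $r_k$ and $\max_\pm\Gamma_k(\hat x,\hat z\pm1)$ are at least $|Ax^k-y|=|\zeta_k-\zeta_{k-1}|$. The upper limit of this quantity is at least $\theta\sin\theta\ge\frac12\varepsilon^{1/3}$.

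Finally, on $I_t$ we have $\mathcal L(x,z^k)=\Psi^*+\theta\zeta_k(x_1-c)$. Choosing $x_1=c\pm\frac12$ shows that the supremum in (4), with $D=1$, is at least $\frac12\theta|\zeta_k|\ge\frac12\zeta_k^2$. The iterates stay within distance $3\theta\le1$ of the saddle point, so the hypotheses of Theorem 1 hold. ∎
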